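# On the Step Cost of Saving Fences in Progressive Transactional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuznetsov and Ravi showed that a progressive opaque software transactional memory (STM) with wait-free operations can be built from reads and writes using one read-after-write pattern (RAW) per transaction. In their implementation, an updating transaction inspects a flag of each of the $N$ processes, even if no other transaction is running. Is this scan the price of having a single RAW?

We consider deterministic read/write implementations of this kind in which every transaction performs at most $k$ non-overlapping RAWs. We measure the worst-case number of steps of an uncontended transaction that reads and writes one transactional object. The optimal cost is $\Theta(\sqrt N)$ for $k=1$, $\Theta(\log N)$ for $k=2$, and $\Theta(1)$ for $k\ge 3$. Thus it takes exactly three RAWs to reach the constant cost that one compare-and-swap provides.

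For $k=1$, the upper bound also holds for contended transactions. It uses $O(N^{3/2})$ registers per transactional object, which is optimal for this number of steps. Our implementations store unbounded identifiers, and the lower bounds allow registers of any size.

## 1 Introduction

A software transactional memory lets a program group its accesses to *transactional objects* (t-objects) into transactions that either commit or abort. An STM is *progressive* if it aborts a transaction only because of a conflict with a concurrent one. A standard measure of its synchronization cost counts two patterns [6]. A *read-after-write* (RAW) needs a memory fence on common hardware. An *atomic write-after-read* (AWAR) needs an instruction such as compare-and-swap.

Kuznetsov and Ravi [12] proved that one pattern per transaction is necessary and sufficient for progressive opaque STMs. They gave two implementations with wait-free operations, one with a single AWAR and one with a single multi-RAW. These are equally good by the pattern count, but they differ in running time. The first executes a transaction on one t-object in $O(1)$ steps. The second takes $\Theta(N)$ steps, because its try-lock reads a flag of every process. Their later read/write implementation [14] also performs such a scan.

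We ask how many steps a transaction must take when the number of RAWs is limited. Define the *cost* of an STM as the largest number of steps taken by an *uncontended* transaction that reads and writes one t-object. Such a transaction overlaps no other transaction, although there may have been contention before it started. For deterministic opaque read/write STMs, we determine the optimal cost for every number of RAWs.

| RAWs allowed in any transaction | 1 | 2 | 3 or more |
|---|---|---|---|
| Wait-free operations, progressive | $\Theta(\sqrt N)$ | $\Theta(\log N)$ | $\Theta(1)$ |
| Starvation-free operations, single-lock progressive | $\Theta(\log N)$ | $\Theta(1)$ | $\Theta(1)$ |

The first row is our main result. The second row concerns STMs whose operations may wait and whose transactions may abort whenever they overlap. It mostly follows from known ideas, and it shows that the first row depends on the inability to wait.

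For one RAW we prove more. If the transactions defining the cost perform at most $w$ writes and $r$ reads, then $r(w+1)\ge N-1$. Moreover, $O(\sqrt N)$ reads require $\Omega(N^{3/2})$ multi-writer registers. One family of implementations matches both bounds, up to constant factors, for all $w=O(\sqrt N)$. In particular, the way to shorten the scan of [12] is to write more.

The lower bounds come from the state that aborted transactions leave behind. After its last read, a transaction may have decided to commit without anyone else being able to tell. We construct a configuration in which any one of many transactions might be in this position. All of them must then abort. Having no RAW left, each must announce its abort without learning of the others' announcements. The next transaction has to check these announcements one by one.

Section 2 gives the model and Section 3 the common tools. Section 4 treats one RAW, Section 5 treats two and three, and Section 6 allows operations to wait. Sections 7 and 8 discuss related work and open questions. The Appendix contains the implementations and their proofs.

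## 2 Model

We use the model of [12], restricted to reads and writes.

**Transactions and implementations.** There are $N\ge2$ deterministic asynchronous processes $p_1,\dots,p_N$. They communicate through atomic read/write *base objects*, whose number and size are unrestricted. A *step* is an access to a base object. Invocations and responses are local events, and we attach them to adjacent steps of the same process.

A transaction $T$ has a unique identifier and uses the tm-operations $\mathit{read}(X)$, $\mathit{write}(X,v)$, $\mathit{tryC}$ and $\mathit{tryA}$. Any of them may return *abort*, which ends the transaction. All t-objects are initially $0$. We write $\mathit{Rset}(T)$ and $\mathit{Wset}(T)$ for the read and write sets of $T$. As shown in [12], we may assume that a transaction first reads distinct t-objects and then writes distinct t-objects.

**Correctness.** An STM is *opaque* [11, 12] if every finite execution admits a linearization of its tm-operations, with pending ones completed or dropped, and a total order on its transactions with the following properties.

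1. A tm-read of $X$ that returns a value returns the value written by the last preceding committed writer of $X$, or $0$ if there is none.
2. The order respects the real-time order of transactions.
3. A transaction that reads $X$ precedes every other committed writer of $X$ whose $\mathit{tryC}$ is linearized after that read.

The lower bounds need only *strict serializability*, that is, properties 1 and 2 for committed transactions.

**Progress and liveness.** Two concurrent transactions *conflict* if both access some t-object and at least one writes it. An STM is *progressive* if it forcefully aborts a transaction only when that transaction conflicts with another. It is *single-lock progressive* if it does so only when there is a concurrent transaction. A transaction concurrent with no other is *uncontended*.

Operations are *wait-free* if each returns within finitely many of its own steps. They are *solo-terminating* if each returns when run alone from any reachable configuration. They are *starvation-free* if each returns provided that no concurrent tm-operation stops taking steps before returning. Wait-freedom implies the other two conditions.

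An STM is *strictly data-partitioned* if each base object belongs to one t-object and is accessed only by transactions that access this t-object. It has *invisible reads* if tm-reads write no base object.

**RAW complexity.** A *RAW* in a sequence of steps of one process is a write to a base object $x$ and a later read of some $y\ne x$, with no write to $y$ between them. Two RAWs are *non-overlapping* if the read of one precedes the write of the other. An STM is *$k$-RAW* if no transaction, whether committed, aborted or live, performs more than $k$ pairwise non-overlapping RAWs. A series of writes followed by a series of reads, such as the multi-RAW of [12], therefore counts once.

**Cost.** Fix a t-object $X$. A *basic* transaction performs $\mathit{read}(X)$, $\mathit{write}(X,1)$ and $\mathit{tryC}$, stopping early if it is aborted. The *cost* of an STM is the supremum, over all executions, of the number of steps of an uncontended basic transaction.

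## 3 Preliminaries

### 3.1 Rounds and suspects

Let $M$ be a strictly serializable, single-lock progressive, $k$-RAW STM with solo-terminating operations, where $k\ge1$. Put $n=N-1$. Let $T_i$ be a basic transaction of $p_i$, and let $\pi_i$ be its solo execution from the initial configuration. In $\pi_i$, transaction $T_i$ reads $0$ and commits.

We use one consequence of strict serializability:

> $(*)$ In an execution consisting of complete basic transactions, if any transaction commits, then exactly one committed transaction reads $0$.

A *burst* is a possibly empty sequence of steps of one process in which every read is preceded by a write and accesses the object of the closest preceding write. A burst run without interruption reads only values that it has written itself. So a process that is about to perform a burst can perform that same burst whatever the contents of the memory.

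**Lemma 1.** *We can write $\pi_i=\alpha_i^0\beta_i^0\,\alpha_i^1\beta_i^1\cdots\alpha_i^k\beta_i^k$, where each $\alpha_i^j$ consists of reads and each $\beta_i^j$ is a burst, so that the following holds. If $p_i$ has performed exactly $\alpha_i^0\beta_i^0\cdots\alpha_i^{k-1}\beta_i^{k-1}$ in some execution, then in every extension the remaining steps of $T_i$ are reads followed by a burst.*

We call $\alpha_i^j\beta_i^j$ *round $j$* of $\pi_i$.

**Proof.** A sequence without a RAW consists of reads followed by a burst. Let each round be the longest RAW-free prefix of what remains of $\pi_i$.

If round $j\ge1$ is non-empty, then by maximality its first step is a read that forms a RAW with the last write of round $j-1$. These RAWs are pairwise non-overlapping. Hence there are at most $k+1$ non-empty rounds, and we pad with empty ones.

Suppose that $p_i$ has performed rounds $0,\dots,k-1$. If round $k$ is empty, $T_i$ takes no further step. Otherwise, by determinism, its next step reads the object read first in round $k$, and this completes its $k$-th RAW. A RAW contained in the remaining steps would overlap none of these $k$ RAWs. So there is no such RAW. ∎

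For a set $I$ of indices, $\beta^j_I$ denotes the concatenation of the $\beta^j_i$ over $i\in I$ in increasing order. We use the same notation for other fragments.

**Definition 2.** Let $E$ be an execution involving only transactions among $T_1,\dots,T_n$. An index $i$ is a *suspect* after $E$ if $p_i$ performs exactly rounds $0,\dots,k-1$ of $\pi_i$ in $E$, and there is an execution $E_i$ such that:

- $p_i$ performs all of $\pi_i$ except $\beta_i^k$ in $E_i$;
- every other process performs the same events in $E_i$ as in $E$;
- every base object has the same value after $E_i$ as after $E$.

As far as the other processes know, a suspect may already be certain to commit.

**Lemma 3.** *If all members of a non-empty set $I$ are suspects after $E$, then some uncontended basic transaction of $M$ reads at least $|I|$ distinct base objects.*

**Proof.** If $\pi_N$ contained no read, then $\pi_1\pi_N$ would be an execution violating $(*)$. This settles the case $|I|=1$, so assume $|I|\ge2$.

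Extend $E$ by a fragment $F$ that completes, one at a time, the started transactions $T_j$ with $j\notin I$. For $i\in I$, the solo completion of $T_i$ after $EF$ is finite. By Lemma 1 it has the form $\rho_i\delta_i$, where $\rho_i$ consists of reads and $\delta_i$ is a burst. Put
$$G=F\,\rho_I\,\delta_I,\qquad G_i=F\,\rho_{I\setminus\{i\}}\,\delta_{I\setminus\{i\}}.$$
Reads do not change the memory and bursts do not depend on it. Hence $EG$ and $E_iG_i$ are executions, and each process other than $p_i$ performs the same events in both.

*No transaction commits in $EG$.* In the execution $E_iG_i\beta_i^k$, transaction $T_i$ reads $0$ and commits. By $(*)$, no $T_j$ with $j\ne i$ reads $0$ and commits in $EG$. Applying this to two different members of $I$, we see that no transaction reads $0$ and commits in $EG$. By $(*)$ again, none commits.

Now let $\gamma$ be the solo execution of $T_N$ after $EG$. This transaction is uncontended, so it commits, and by $(*)$ it reads $0$.

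For $i\in I$, let $Z_i$ be the set of base objects whose last write in $EG$ belongs to $\delta_i$. These sets are pairwise disjoint. Outside $Z_i$, the memory is the same after $EG$ and after $E_iG_i$. If $\gamma$ read no object of $Z_i$, then $E_iG_i\gamma\beta_i^k$ would be an execution in which both $T_N$ and $T_i$ read $0$ and commit, contradicting $(*)$. So $\gamma$ reads an object of every $Z_i$. ∎

### 3.2 Try-locks

Our implementations follow the design of [12], with new locks. A *try-lock* has operations $\mathit{try}$, $\mathit{exit}$ and $\mathit{busy}$, the last of which only reads.

An *attempt* is a call of $\mathit{try}$ followed, whatever its result, by a call of $\mathit{exit}$. Attempts have unique identifiers, and $o(a)$ is the index of the process that runs attempt $a$. An attempt *wins* if its $\mathit{try}$ returns true. It then *holds* the lock until it invokes $\mathit{exit}$. We require:

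- **(L1)** No two attempts hold the lock at the same time.
- **(L2)** A call of $\mathit{busy}$ returns true if some attempt holds the lock throughout the call.
- **(L3)** An attempt that overlaps no other attempt wins. A call of $\mathit{busy}$ that overlaps no attempt returns false.

A try-lock has *shape $k$* if every attempt splits into possibly empty phases $R_0W_0R_1W_1\cdots R_kW_k$. Each $R_j$ consists of reads, each $W_j$ consists of writes, and $\mathit{try}$ ends with $R_h$ for a fixed $h$.

**Lemma 4.** *A wait-free try-lock of shape $k$ yields a progressive opaque $k$-RAW STM with wait-free operations. The STM is strictly data-partitioned, has invisible reads, and performs no RAW in read-only transactions. If each attempt and each call of $\mathit{busy}$ made by a transaction $T$ takes at most $\ell$ steps, then $T$ takes $O\big((|\mathit{Rset}(T)|^2+|\mathit{Wset}(T)|)\,\ell\big)$ steps.*

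The proof is in Appendix A.1.

## 4 Step cost of one RAW

### 4.1 Lower bound

With one RAW, a transaction decides to commit on the strength of a single burst of writes. Suppose that every object written by two members of a set $I$ is afterwards overwritten by a non-member. Then the memory does not show which member came first, and every member is a suspect.

We find a large such set with Turán's theorem: a graph with $n$ vertices and at most $s$ edges has an independent set of size at least $n^2/(2s+n)$.

**Theorem 5.** *Let $M$ be a strictly serializable, single-lock progressive, 1-RAW STM with solo-terminating operations. Suppose that every uncontended basic transaction reads at most $r$ and writes at most $w$ base objects. Then*
$$r\,(w+1)\ \ge\ N-1 .$$
*If at most $s$ base objects can be written by basic transactions of more than one process, then also*
$$r\ \ge\ \frac{(N-1)^2}{2s+N-1}.$$
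*In particular, $M$ has cost $\Omega(\sqrt N)$, and cost $O(\sqrt N)$ requires $s=\Omega(N^{3/2})$.*

**Proof.** For $i\le n$, let $W_i$ be the set of objects written in $\beta_i^0$. Let $s'$ be the number of objects that belong to at least two of these sets. Then $s'\le s$ and $2s'\le\sum_i|W_i|\le nw$.

For each such object, choose two of its writers and join them by an edge. The resulting graph on $\{1,\dots,n\}$ has an independent set $I$ with $|I|\ge n^2/(2s'+n)$. Let $K=\{1,\dots,n\}\setminus I$. By independence, an object written by two members of $I$ is also written by a member of $K$.

For $i\in I$, consider
$$E=\alpha^0_{I\cup K}\ \beta^0_I\ \beta^0_K,\qquad
E_i=\alpha^0_{I\cup K}\ \beta^0_i\alpha^1_i\ \beta^0_{I\setminus\{i\}}\ \beta^0_K .$$
Both are executions. The fragments $\alpha_j^0$ read the initial memory, bursts can be performed anywhere, and no other process has written when $p_i$ performs $\alpha_i^1$.

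An object written in $\beta_K^0$ has the same final value in $E$ and $E_i$. Every other object is written by at most one process, so it too has the same final value. Thus every $i\in I$ is a suspect after $E$. Lemma 3 gives $r\ge n^2/(2s'+n)$, which implies both inequalities. ∎

### 4.2 A matching implementation

The proof suggests what an efficient lock should look like. Turán's bound is attained by a disjoint union of cliques. So we divide the processes into groups of size $g$ and give each pair within a group its own register.

These registers let a process identify, in $O(g)$ steps, the only earlier attempt of its group that might still be a winner. When the process leaves, it writes the name of that attempt to a summary register of the group. The group can then be checked in $O(1)$ steps.

**Theorem 6.** *For every $1\le g\le N$, there is a progressive opaque 1-RAW STM with wait-free operations in which every basic transaction, contended or not, performs at most $g+5$ writes and $O(g+N/g)$ reads. It uses $O(Ng)$ base objects per t-object and has the properties listed in Lemma 4, with $\ell=O(g+N/g)$.*

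The proof is in Appendix A.2. For $g=O(\sqrt N)$, this matches both inequalities of Theorem 5 up to constant factors. Taking $g=\lceil\sqrt N\rceil$ gives $O(\sqrt N)$ steps and $O(N^{3/2})$ base objects per t-object.

## 5 Step cost of two and three RAWs

### 5.1 Lower bound for two RAWs

With two RAWs, transactions can look at one another between their first two bursts. We therefore begin by selecting many transactions that see nothing when they look.

**Lemma 7.** *For $1\le i\le n$, let $W_i$ and $R_i$ be disjoint sets with $|W_i|+|R_i|\le t$. There is a set $J$ of at least $n2^{-t}$ indices such that $W_i\cap R_j=\emptyset$ for all $i,j\in J$.*

**Proof.** Colour each element red or blue, independently and uniformly. Let $J$ contain $i$ if $W_i$ is entirely red and $R_i$ is entirely blue. This set has the required property, and its expected size is at least $n2^{-t}$. ∎

**Theorem 8.** *Let $M$ be a strictly serializable, single-lock progressive, 2-RAW STM with solo-terminating operations and cost $t$. Then $t(t+1)2^t\ge N-1$. Hence $t\ge\log_2N-O(\log\log N)$.*

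**Proof.** Let $W_i$ be the set of objects written in $\beta_i^0$. Let $R_i$ be the set of objects outside $W_i$ that are read in $\alpha_i^1$ or $\alpha_i^2$. Take $J$ from Lemma 7. Say that $i$ *touches* an object if it writes the object in $\beta_i^0$ or $\beta_i^1$.

We partition $J$ into sets $I$, $K$ and $L$. Start with all of $J$ in a pool. While the pool is non-empty, move any index $i$ from it to $I$ and consider in turn the objects that $i$ touches. If the object $x$ under consideration is touched by some index in the pool, remove one such index $j$ from the pool. Put $j$ in $K$ if $\beta_j^1$ writes $x$, and in $L$ otherwise.

Each iteration removes at most $t+1$ indices, so $|I|\ge|J|/(t+1)$. Suppose that two members of $I$ touch $x$. When $x$ was considered for the one chosen earlier, the other was still in the pool. Therefore:

> $(\dagger)$ Every object touched by two members of $I$ is written in $\beta_K^1\beta_L^0$.

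For $i\in I$, consider
$$
\begin{aligned}
E&=\alpha^0_J\ (\beta^0\alpha^1)_K\ (\beta^0\alpha^1)_I\ \beta^1_I\ \beta^1_K\,\beta^0_L,\\
E_i&=\alpha^0_J\ (\beta^0\alpha^1)_K\ (\beta^0\alpha^1)_{I\setminus\{i\}}\ \beta_i^0\alpha_i^1\beta_i^1\alpha_i^2\ \beta^1_{I\setminus\{i\}}\ \beta^1_K\,\beta^0_L .
\end{aligned}
$$

We check that both are executions. When a process $p_j$ starts its segment $\beta_j^0\alpha_j^1$, the other processes have written only objects in their own sets $W$, and these avoid $R_j$. Also, $p_j$ overwrites all of $W_j$ before $\alpha_j^1$. So it reads the same values as in $\pi_j$. The same argument applies to the segment $\beta_i^0\alpha_i^1\beta_i^1\alpha_i^2$. All remaining fragments are bursts or reads of the initial memory.

Next we compare the final values of an object $x$ in $E$ and $E_i$. If $x$ is written in the common suffix $\beta_K^1\beta_L^0$, they are equal. Otherwise, by $(\dagger)$, at most one member $j$ of $I$ touches $x$. If there is such a $j$, its last write to $x$ in $\beta_j^0\beta_j^1$ gives the final value in both executions. If there is none, the common prefix $\alpha_J^0(\beta^0\alpha^1)_K$ determines the value.

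Thus all members of $I$ are suspects after $E$. By Lemma 3, $t\ge|I|\ge n2^{-t}/(t+1)$. ∎

### 5.2 Matching implementations

An attempt with a spare RAW can announce that it is leaving and then check whether everyone else has left. The last attempt to make this announcement sees that they have, and it can clean up for all of them. An attempt that saw no contention skips the check.

It remains to choose a winner cheaply. Writing to a set from an antichain, as in Aspnes's quorum construction [4], does this with one RAW and $O(\log N)$ steps. A splitter [15, 17] does it with two RAWs and $O(1)$ steps.

**Theorem 9.** *There are progressive opaque STMs with wait-free operations that are*

1. *2-RAW, with cost $O(\log N)$ and $O(N^3\log N)$ base objects per t-object;*
2. *3-RAW, with cost $O(1)$ and $O(N^3)$ base objects per t-object.*

*Both have the properties listed in Lemma 4. For uncontended transactions, $\ell$ is $O(\log N)$ and $O(1)$ respectively. For all transactions, $\ell=O(N)$.*

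The proof is in Appendices A.3 and A.4. Theorems 5, 6, 8 and 9 establish the first row of the table.

## 6 Step cost with starvation-free operations

If operations may wait, the last attempt to arrive can wait for the others to leave before it makes its own announcement. This saves one RAW. Consequently, Theorems 5 and 8 fail if solo termination is replaced by starvation-freedom.

**Theorem 10.** *Among opaque single-lock progressive STMs with starvation-free operations, the optimal cost is $\Theta(\log N)$ for 1-RAW implementations and $\Theta(1)$ for 2-RAW implementations.*

**Proof.** The upper bounds are proved in Appendix A.5.

For the lower bound, take a 1-RAW STM of cost $t$. The executions $\pi_i$ are finite by starvation-freedom, so they split into rounds as in Lemma 1. Let $W_i$ be the set of objects written in $\beta_i^0$, and let $R_i$ be the set of other objects read in $\alpha_i^1$. Take $J$ from Lemma 7. If $J$ contained distinct $i$ and $j$, then
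$$\alpha_i^0\alpha_j^0\ \beta_i^0\alpha_i^1\ \beta_j^0\alpha_j^1\ \beta_i^1\beta_j^1$$
would be an execution violating $(*)$. Hence $N-1\le2^t$. ∎

## 7 Related work

The closest work is that of Kuznetsov and Ravi [12, 14]. We take from it the model, the RAW count per transaction, and the construction of an STM from try-locks and read validation. They also proved that validation can take quadratically many steps in the size of the read set, under disjoint-access parallelism and invisible reads [13]. Our bounds concern the number of processes. They hold for a single t-object and need neither assumption.

RAW complexity is due to Attiya et al. [6], as is the observation that RAW-free code can be moved past other processes' steps. Hiding a process by overwriting goes back to Burns and Lynch [10]. Turán's theorem is a familiar tool in lower bounds for mutual exclusion [3].

Several papers relate fences to the time complexity of locks:

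- Attiya, Hendler and Levy [7] give a read/write lock for total store order with $O(1)$ fences and $O(\log N)$ remote memory references per passage. Its processes wait, as in Section 6.
- Attiya, Hendler and Woelfel [8] prove $f(\log(r/f)+1)=\Omega(\log N)$ for $f$ fences and $r$ remote references when writes can be reordered. Our bounds hold with writes in program order.
- Ben-Baruch and Hendler [9] show that adaptive locks cannot have constant fence complexity. Theorem 9 is consistent with this, since its contended transactions may take $\Theta(N)$ steps.

Attiya et al. [5] prove lower bounds on solo steps for obstruction-free objects. There an operation must succeed even when others are suspended, whereas a progressive transaction may abort.

Our locks reuse several known devices. The pair registers resemble Peterson's turn variable [18]. Aspnes [4] detects conflicts in one shot with write and read quorums, and shows his quorums optimal by Bollobás's theorem. Lemma 7 and the lower bound in Theorem 10 are standard set-pair arguments of this kind. The splitter comes from Lamport [15] and Moir and Anderson [17]. Reopening a fast path after contention is studied in [1, 2], and our recycling scheme is related to hazard pointers [16].

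To our knowledge, Lemma 3, the lower bounds derived from it, the sublinear wait-free lock with one RAW, and the resulting hierarchy are new.

## 8 Concluding remarks

For progressive STMs with wait-free operations, one AWAR gives constant cost [12]. With reads and writes alone, constant cost requires three RAWs, and three suffice. Counting RAWs and AWARs together hides this difference.

Our lower bounds are worst-case bounds. The expensive transaction in Lemma 3 follows many aborted ones, so the argument gives no amortized bound. It also assumes determinism, and we do not know whether randomization helps.

For one RAW, we have determined the worst-case step complexity of all basic transactions. For two or more, we have determined it only for uncontended ones. Can a constant number of RAWs give polylogarithmic step complexity under contention as well?

## A Implementations and proofs of correctness

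### A.1 From try-locks to an STM

Each t-object $X$ has a try-lock $L_X$ and a base object $v_X$. The latter stores a value tagged with the identifier of its writer, so its contents never repeat. A tm-write is buffered locally, and $\mathit{tryA}$ returns *abort*.

To run several attempts *in lockstep*, a process performs phase $R_0$ of all of them, then phase $W_0$ of all of them, and so on.

```
Algorithm 1: transaction T

read(X):
    old[X] := v_X;  add X to Rset
    if valid() then return the value in old[X] else return abort

valid():
    for each Y in Rset:
        if T does not hold L_Y and L_Y.busy() then return false
        if v_Y ≠ old[Y] then return false
    return true

tryC():
    if Wset is empty then return commit
    run L_X.try() for all X in Wset, in lockstep
    ok := (all of them returned true) and valid()
    if ok then for each X in Wset: v_X := (new value of X, id of T)
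    run L_X.exit() for all X in Wset, in lockstep
    if ok then return commit else return abort
```

**Proof of Lemma 4.** All steps before $\mathit{tryC}$ are reads, and we add them to phase $R_0$. We add the validation in $\mathit{tryC}$ to $R_h$ and the writes to the objects $v_X$ to $W_h$. A transaction thus switches from writing to reading at most $k$ times. Non-overlapping RAWs span different switches, so the STM is $k$-RAW. The step bound, wait-freedom and the structural properties are immediate from the code.

*Progressiveness.* A transaction is forcefully aborted only if, for some t-object $Y$ that it accesses, $L_Y.\mathit{try}$ fails, $L_Y.\mathit{busy}$ returns true, or $v_Y$ has changed. In each case, using (L3) for the first two, a concurrent transaction has $Y$ in its write set.

*Opacity.* Fix a finite execution. Call a transaction *successful* if it sets `ok` to true. Complete the pending $\mathit{tryC}$ operations of successful transactions with *commit*, and drop all other pending operations.

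For a successful $T$, let $\sigma(T)$ be the moment just before its validation in $\mathit{tryC}$. For any other $T$, let $\sigma(T)$ be the first step of its last tm-read that returns a value, or its first event if there is no such read. Order the transactions by $\sigma$. This respects the real-time order.

Suppose that a tm-read of $Y$ by $T$ returns a value, and let $e$ be its first step. Let $U\ne T$ be a successful writer of $Y$. We claim that
$$\sigma(U)<\sigma(T)\iff U\text{ writes }v_Y\text{ before }e .$$
The implication from right to left holds because $\sigma(U)$ precedes that write and $e$ is no later than $\sigma(T)$.

For the converse, note that $U$ holds $L_Y$ from $\sigma(U)$ until after it writes $v_Y$. After $\sigma(T)$, transaction $T$ performs a validation that includes $Y$ and returns true. Either $T$ holds $L_Y$ during this validation or its call of $L_Y.\mathit{busy}$ returns false. By (L1) or (L2), $U$ has written $v_Y$ before the validation reads it. That read returns the same tagged value as $e$, so the write precedes $e$.

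By (L1), successful writers of $Y$ write $v_Y$ in the order of $\sigma$. With the claim, this gives property 1 of opacity.

Finally, linearize each tm-read that returns a value at its first step, each successful $\mathit{tryC}$ at $\sigma$, and every other operation at its response. Suppose that a read of $Y$ by $T$ is linearized before $\sigma(U)$. If it returns a value, the claim gives $\sigma(T)<\sigma(U)$. If it aborts, $\sigma(T)$ precedes its response, and the same inequality holds. This is property 3. ∎

### A.2 A try-lock with one RAW

Partition the processes into $\lceil N/g\rceil$ groups of size at most $g$. The lock uses the following base objects:

- `state[i]` for each process, initially $(\bot,\mathit{idle})$;
- `P{i,j}` for each unordered pair of processes in the same group;
- `S[G]` for each group, initially $(\bot,\bot)$.

A value of `S[G]` *names* those of its two components that are not $\bot$. An attempt $a$ is *active* from its line 2 to its line 10, that is, while `state[o(a)]` is $(a,\mathit{entering})$ or $(a,\mathit{ready})$.

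```
Algorithm 2: attempt a of process p_i in group G

try():
 1  for j in G \ {i}:  V[j] := state[j]
 2  state[i] := (a, entering)
 3  for j in G \ {i}:  P{i,j} := i
 4  S[G] := (a, ⊥)
 5  state[i] := (a, ready)
 6  for j in G \ {i}:  V'[j] := state[j]
 7  c := a
    for each j such that V'[j] has the form (b, ready):
        if P{o(c),j} = o(c) then c := b
 8  return (V = V') and (every V[j] is idle)
           and (occupied(H) is false for every group H ≠ G)

exit():
 9  S[G] := (a, c)
10  state[i] := (a, idle)

occupied(H):
    u := S[H]
    for each attempt b named by u:
        if state[o(b)] shows that b is active then return true
    return (S[H] ≠ u)

busy():
    return (occupied(H) is true for some group H)
```

No value is ever repeated in `state[i]` or in `S[G]`. Hence the test in line 8 implies the following.

> **Isolation.** If $b$ wins, then no other attempt of its group is active at any time between lines 2 and 5 of $b$.

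**Lemma 11.** *Let $b$ be a winning attempt in group $G$. In every configuration after line 4 of $b$ and before its line 9, `S[G]` names an active attempt. A call of $\mathit{occupied}(G)$ contained in this interval returns true.*

**Proof.** Fix such a configuration, and let $a$ be the last attempt to have written `S[G]`. The value names $a$, so we are done if $a$ is active.

Otherwise $a\ne b$, and the write was line 9 of $a$. So $a$ was active after line 4 of $b$, and by isolation it became active after line 5 of $b$. Therefore $a$ read $(b,\mathit{ready})$ in line 6.

Let $d\ne b$ be any attempt that $a$ considers in line 7, including $a$ itself. It was active after line 5 of $b$, so by isolation it became active after that line. It completed its own line 3 before $a$ began line 7. Meanwhile, the process running $b$ has written no pair register since line 3 of $b$. Hence `P{o(b),o(d)}` equals $o(d)$ throughout line 7 of $a$.

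It follows that $b$ replaces the current candidate when the loop reaches it, and that $b$ is never replaced afterwards. So `S[G]` equals $(a,b)$, which names the active attempt $b$.

For the second statement, suppose that such a call returns false. Both of its reads of `S[G]` return the same value $u$. At the second read, $u$ names an active attempt. Every attempt named by $u$ became active before $u$ was written, so this attempt was active during the whole call. The call would then have returned true. ∎

**Proof of Theorem 6.** Suppose that attempts $a$ and $b$ hold the lock simultaneously. If they belong to the same group, the one that executed line 2 later violates isolation. Otherwise, say that $b$ executed line 4 first. By Lemma 11, $a$ found the group of $b$ occupied, so $a$ did not win. This proves (L1).

Property (L2) follows from Lemma 11. Property (L3) holds because, when no other attempt is in progress, all other states are idle and no other process writes to the lock.

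Line 1 only reads, lines 2–5 only write, lines 6–8 only read, and lines 9–10 only write. So the lock has shape 1. An attempt performs at most $g+4$ writes and $3g+4\lceil N/g\rceil$ reads. A call of $\mathit{busy}$ performs at most $4\lceil N/g\rceil$ reads. There are $O(Ng)$ base objects. Lemma 4 completes the proof, with one further write for $v_X$. ∎

### A.3 Try-locks with two and three RAWs

The lock has *marks* `M[1]`, …, `M[d]`, initially $\bot$, and a bit `flag[i]` for each process, initially $0$. Process $p_i$ writes the marks in a non-empty set $A_i$. There are two variants.

- **Variant Q (quorums).** Let $d$ be least with $\binom d{\lfloor d/2\rfloor}\ge N$, so $d=O(\log N)$. The $A_i$ are distinct subsets of $\{1,\dots,d\}$ of size $\lfloor d/2\rfloor$.
- **Variant S (splitter).** Let $d=1$ and $A_i=\{1\}$. There is one further base object `D`.

When `M[x]` holds $a$, we say that it contains the *token* $(a,x)$. For now each token has its own bit, initially false, and to *clear* the token is to set this bit. The initial tokens $(\bot,x)$ count as cleared. Section A.4 replaces these bits by finitely many base objects.

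```
Algorithm 3: attempt a of process p_i

try():
 1  (variant S only)  D := a
 2  for x = 1..d:
        V[x] := M[x]
        if token (V[x],x) is not cleared then return false
 3  flag[i] := 1
 4  for x in A_i:  M[x] := a
 5  (variant Q)  return (M[x] = V[x] for every x not in A_i)
    (variant S)  return (D = a)

exit():            (does nothing if try returned in line 2)
 6  flag[i] := 0
 7  if a won then clear (a,x) for every x in A_i
 8  read every mark;  U := the tokens found that are not cleared
 9  if U is non-empty and flag[j] is read as 0 for every j then
10      clear every token in U

busy():
    for x = 1..d:
        read M[x];  if its token is not cleared then return true
    return false
```

Call an attempt *marking* if it passes line 2. Say that $b$ *follows* $a$ if, in line 2, $b$ reads some mark after $a$ has written that mark.

**Lemma 12.** *Of any two winning attempts, one follows the other.*

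**Proof.** This is clear for two attempts of the same process. Consider attempts of different processes.

In variant S, let $a$ write `D` before $b$ does. Since $a$ wins, its line 5 precedes line 1 of $b$. So $b$ follows $a$.

In variant Q, let $a$ finish line 4 before $b$ does, and choose $x\in A_{o(a)}\setminus A_{o(b)}$. Then $a$ writes `M[x]` before $b$ reads it in line 5. That read agrees with the one in line 2, and the values of a mark never repeat. So the write of $a$ precedes both reads. ∎

**Lemma 13.** *Let $b$ be a winning attempt that writes `M[x]`. Let $a$ be either $b$ or an attempt that writes `M[x]` later. Then every step that clears $(a,x)$ comes after line 6 of $b$.*

**Proof.** Suppose not. Let $e$ be the earliest clearing step that violates the statement for some $a$, $b$ and $x$.

If $e$ belongs to line 10, its process read $a$ in `M[x]`, necessarily after line 3 of $b$. It then read $0$ in `flag[o(b)]`. So $b$ had already executed line 6, a contradiction.

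Thus $e$ belongs to line 7 of $a$, so $a$ wins and $a\ne b$. Lemma 12 leaves two cases.

*Attempt $a$ follows $b$.* In line 2, $a$ read a token written to some mark by $b$ or after $b$, and found it cleared. The clearing step precedes $e$, so it obeys the statement. Hence line 6 of $b$ precedes $e$, a contradiction.

*Attempt $b$ follows $a$.* In line 2, $b$ read a token written to some mark by $a$ or after $a$, and found it cleared. The clearing step precedes line 4 of $b$, and hence $e$, so it obeys the statement. Therefore line 6 of $a$ precedes line 4 of $b$. But $a$ writes `M[x]` after $b$ does, a contradiction. ∎

**Lemma 14.** *When no attempt is in progress, every mark contains a cleared token.*

**Proof.** This is immediate if there has been no marking attempt. Otherwise let $z$ be the last attempt to have executed line 6. Every attempt that raises a flag or writes a mark executes line 6 afterwards. So after line 6 of $z$, all flags are $0$ and no mark changes. Thus $z$ reads the final tokens in line 8 and clears those that are not yet cleared. ∎

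**Proof of Theorem 9, apart from the space bounds.** Let $a$ and $b$ both win, with $b$ following $a$. Since $b$ passes line 2, Lemma 13 shows that line 6 of $a$ precedes line 3 of $b$. With Lemma 12, this proves (L1). Lemma 13 also gives (L2), and Lemma 14 gives (L3).

In variant Q, the phases are line 2, lines 3–4, line 5, lines 6–7, lines 8–9, and line 10. This is shape 2. Variant S adds an initial write and has shape 3.

Every attempt takes $O(N+d)$ steps, and $\mathit{busy}$ takes $O(d)$. An attempt that overlaps no other attempt wins and clears its own tokens. The remaining marks contain cleared tokens by Lemma 14. So it finds $U$ empty, reads no flag, and takes $O(d)$ steps. Now apply Lemma 4. ∎

### A.4 Recycling the token bits

A marking attempt $a$ of $p_i$ now picks a *slot* $\lambda\in\{1,\dots,(N+1)^2+1\}$ and includes it in the value that it writes to the marks. Token $(a,x)$ is cleared by writing $a$ to a base object `C[i,λ,x]`. It is tested by comparing that object with $a$.

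We must prevent a delayed clearing write from reaching a slot after its reuse. Add single-writer objects `help[j]` and `seen[i,j]`, initially $\bot$. Each process also keeps local sets $Q_1,\dots,Q_N$ of slots, initially empty, and numbers its marking attempts $1,2,\dots$. The code changes as follows.

1. Immediately after line 6, an attempt $c$ of $p_j$ writes $c$ to `help[j]`.
2. In line 8, after finding an uncleared token of $p_i$, this attempt reads `seen[i,j]`. If the value is $c$, it omits the token from $U$.
3. Immediately after line 2, marking attempt number $m$ of $p_i$ reads `help[j]`, where $j\equiv m\pmod N$. Let $B$ be the set of slots of its previous $N+1$ marking attempts, or of all of them if there are fewer. If the value read differs from the one that $p_i$ last saw there, it sets $Q_j:=B$. It then picks a slot outside $B\cup Q_1\cup\dots\cup Q_N$. Before line 3, it copies the value read to `seen[i,j]`.

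At most $(N+1)^2$ slots are excluded, so a slot is always available. The additions preserve the shape and the asymptotic step bounds. The lock now has $O(N^3d)$ base objects.

**Lemma 15.** *Every write that clears a token of marking attempt $m$ of $p_i$ occurs before any later attempt of $p_i$ picks the same slot.*

**Proof.** This is clear for line 7. Consider a write $e$ in line 10 by an attempt $c$ of $p_j$. Before $e$, and in this order, $c$ wrote `help[j]`, read the token, and read a value other than $c$ in `seen[i,j]`. From the first of these steps until $e$, `help[j]` holds $c$.

Suppose that attempt $m'>m$ picks the same slot before $e$. By the definition of $B$, we have $m'\ge m+N+2$. Attempt $m+1$ writes the same marks as attempt $m$, so it finishes after $c$ has read the token. Therefore one of the attempts $m+2,\dots,m+N+1$ reads $c$ in `help[j]`.

Let $u\le m+N+1$ be the first marking attempt of $p_i$ to read $c$ there. From its write to `seen[i,j]` until $e$, that object holds $c$. If $u\le m$, this write precedes the creation of the token, and $c$ would have omitted the token. Hence $m<u\le m+N+1$.

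So attempt $u$ puts the slot of attempt $m$ in $Q_j$, and $Q_j$ does not change again before $e$. Since $m'>u$, attempt $m'$ cannot pick this slot, a contradiction. ∎

**Proof of the space bounds in Theorem 9.** A token tests as cleared only if it was cleared earlier. This is all that Lemma 13, (L1) and (L2) require of the test.

Next, a cleared token keeps testing as cleared for as long as it remains in its mark. Indeed, Lemma 15 excludes writes for older tokens with the same slot, and a newer token of that mark can be cleared only after it has been written to the mark.

Finally, the attempt $z$ in the proof of Lemma 14 omits no token. Otherwise some marking attempt would have read $z$ in `help[o(z)]`, and would then have executed line 6 after $z$ did. So Lemma 14, (L3) and the step bounds remain valid. ∎

### A.5 Starvation-free try-locks

**Proof of the upper bounds in Theorem 10.** We modify Algorithm 3, keeping one bit per token. Add a base object `Last`, to which attempt $a$ writes its identifier at the end of line 4.

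After computing its result in line 5, and before returning it, $a$ reads all marks. It lets $U$ be the set of uncleared tokens found, excluding its own if it wins. If $U$ is non-empty, it repeats the following two tests until one succeeds.

- If `Last` differs from $a$, it sets $U:=\emptyset$ and stops.
- If it reads $0$ in the flags of all other processes, it stops.

The operation $\mathit{exit}$ now executes lines 6 and 7 and then clears the tokens in $U$. It performs no read. So variant Q has shape 1 and variant S has shape 2.

Lemma 12 is unchanged. In Lemma 13, only the case of a token cleared as a member of $U$ needs checking. If the clearing process is different from the process running $b$, it read that process's flag as $0$ after reading the token, as before. If it is the same process, then line 6 of $b$ precedes the clearing step in program order.

In Lemma 14, let $z$ be the last attempt to write `Last`. No mark changes after that write, and $z$ never discards $U$. So every final token is cleared. Properties (L1)–(L3) follow as before. An attempt that overlaps no other finds $U$ empty and takes $O(d)$ steps.

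Use Algorithm 1 with this one lock serving as $L_X$ for every $X$, and with one attempt per updating transaction. The proofs of opacity and of the RAW bound in Section A.1 apply unchanged. By (L3), the STM is single-lock progressive.

It remains to prove starvation-freedom. Suppose that all pending tm-operations keep taking steps and that an attempt $a$ waits forever. Then no attempt writes `Last` after $a$ does. Every attempt that raises its flag goes on to write `Last`, so only finitely many other attempts ever raise a flag. If one of them is waiting, it eventually sees that `Last` differs from its own identifier. Each of them therefore proceeds with its $\mathit{tryC}$ and lowers its flag. After that, $a$ reads all other flags as $0$ and stops waiting, a contradiction. ∎
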